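\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\sf E}}
\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Exact Trade-off between Bias and Statistical Error\\ in Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Sch\"urmann computed the bias of a one-parameter family of entropy estimators. We extend his identity to a general family and find the best trade-off between bias and statistical error among all estimators. The bias is measured on distributions whose positive probabilities lie in $[\delta,1-\delta]$. The root mean square error for $N$ observations must be at most $e^{vN}$ on every distribution. For all $\delta$ and all $v\ge0$ we give the optimal exponential rate of the bias by explicit integrals, and for $v>0$ the result is sharp up to a power of $N$. Even asymptotically efficient estimators reach a better rate than those of Grassberger and Sch\"urmann. However, no single estimator of bounded error improves Grassberger's rate for all $\delta$ at once.
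\bigskip

No estimator based on a fixed number $N$ of independent observations is unbiased for the Shannon entropy
\begin{equation}
H=\sum_{i=1}^M h(p_i),\qquad h(p)=-p\ln p .
\end{equation}
If state $i$ occurs $n_i$ times, the naive estimate $\hat H=\sum_i h(n_i/N)$ is too small on average. Miller's correction \cite{miller} removes the part of order $1/N$ of this bias. It leaves a term of order $1/N^2$, which was computed by Harris \cite{harris}.

One line of later work uses polynomial approximation to handle very small probabilities. After the results of Paninski \cite{paninski} and of Valiant and Valiant \cite{vv}, it was shown by Wu and Yang \cite{wy} and by Jiao, Venkat, Han and Weissman \cite{jvhw} that the minimax mean square error has the order $(M/(N\ln M))^2+(\ln M)^2/N$ for $N\gtrsim M/\ln M$. For frequent states the estimators of \cite{wy,jvhw} return to Miller's correction. At a fixed distribution their bias therefore decays only like a power of $N$.

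A second line, started by Grassberger \cite{grass88,grass03}, aims at an exponentially small bias. Sch\"urmann \cite{sch04} introduced, for $\xi>0$, the estimators
\begin{equation}
\hat h(\xi,n)=\frac nN\Big(\psi(N)-\psi(n)-(-1)^n\int_0^{1/\xi-1}\frac{t^{n-1}}{1+t}\,dt\Big)
\label{old}
\end{equation}
of $h(p)$, where $\psi$ is the digamma function and $\hat h(\xi,0)=0$. He proved that their bias is
\begin{equation}
b(\xi,p)=-p\int_0^{1-p/\xi}\frac{t^{N-1}}{1-t}\,dt .
\label{oldbias}
\end{equation}
The choice $\xi=1$ coincides with the later estimator of Zhang \cite{zhang}, see \cite{sch15}, and $\xi=\frac12$ is the estimator of \cite{grass03}. Grassberger \cite{grass21} has since allowed a separate $\xi_i$ for each state, which removes the bias if one already knows that $p_i=\xi_i$. On the exponential scale, (\ref{oldbias}) has the size $|1-p/\xi|^N$. If $p$ is only known to lie in
\[
I=[\delta,1-\delta],\qquad 0<\delta<\tfrac12 ,
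\]
the best choice is thus $\xi=\frac12$, with the rate
\begin{equation}
r_G(\delta)=-\ln(1-2\delta).
\end{equation}
We know of no better rate in the literature for an estimator of bounded statistical error.

The discussion in \cite{sch04} raises two questions: how far the bias can be reduced, and what this costs in statistical error. There they are studied numerically, within the family (\ref{old}). We answer them for arbitrary functions $T$ of the sample. Let
\begin{equation}
B_\delta(T)=\sup_{p_1,\dots,p_M\in\{0\}\cup I}\big|\E[T]-H\big|,\qquad
\sigma^2(T)=\sup_{p_1,\dots,p_M}\E\big[(T-H)^2\big].
\end{equation}
Both suprema are over probability distributions. The second one is unrestricted, so that the error remains controlled when the assumption on the $p_i$ fails. The trade-off is described by
\begin{equation}
B_N^*(\delta,v)=\inf\{B_\delta(T):\ \sigma(T)\le e^{vN}\},\qquad v\ge0 .
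\end{equation}

Each frequency has the binomial distribution $P(n;p,N)={N\choose n}p^n(1-p)^{N-n}$. A polynomial $q$ of degree at most $d$ has a unique expansion $q(p)=\sum_{k=0}^d q_kP(k;p,d)$, and we call the $q_k$ its {\it coefficients of order $d$}. We put
\begin{equation}
\theta=\arccos(1-2\delta),\qquad
r_\infty=\ln\frac{1+\sin\theta}{\cos\theta},\qquad
v_\infty=\ln\frac{2}{1+\sin\theta}.
\label{theta}
\end{equation}
The answer involves three parameters $0\le\alpha<\beta<\gamma$ with $\beta<1$. Using principal roots for $\Re\tau>0$, define
\[
S(\tau)=\sqrt{\tau^2+\alpha^2}\,\sqrt{\tau^2+\beta^2}\,\sqrt{\tau^2+\gamma^2},\qquad R(t)=|S(it)|,
\]
and
\begin{equation}
\nu(t)=\frac1{R(t)}\times
\begin{cases}\frac2\pi\artanh t,&\alpha<t<\beta,\\ -1,&\beta<t<\gamma,\\ 0,&\text{otherwise},\end{cases}
\qquad
w(\tau)=\tau S(\tau)\int_\alpha^\gamma\frac{\nu(t)\,dt}{\tau^2+t^2}.
\label{w}
\end{equation}
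We call the triple $(\alpha,\beta,\gamma)$ {\it balanced} if $\int\nu(t)\,dt=0$.
\bigskip

\noindent{\bf Theorem:} Let $M\ge2$ be fixed.

(i) Let $\xi>0$, and let $q$ be a real polynomial of degree at most $N-1$ with $q(0)=1$ and with coefficients $q_k$ of order $N-1$. Put $\hat h_q(\xi,0)=0$ and, for $n\ge1$,
\begin{equation}
\hat h_q(\xi,n)=\frac nN\Big(\psi(N)-\psi(n)-\sum_{k=n}^{N-1}\frac{q_k}{k}+\int_\xi^1\frac{q(t)}t\,dt\Big).
\label{new}
\end{equation}
Then
\begin{equation}
\E[\hat h_q(\xi,n)]=-p\ln p-p\int_p^\xi\frac{q(t)}{t}\,dt .
\label{id}
\end{equation}

(ii) For $0<\delta<\frac12$ and $N\to\infty$,
\begin{equation}
\ln B^*_N(\delta,v)=-N\,r(\delta,v)+
\begin{cases}{\cal O}(\ln N),&v>0,\\ o(N),&v=0.\end{cases}
\label{main}
\end{equation}
For $v\ge v_\infty$ the rate is $r(\delta,v)=r_\infty$. For $0\le v<v_\infty$ there is a balanced triple with
\begin{equation}
\theta=-\int_\alpha^\gamma t^2\nu(t)\,dt,\qquad
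v=\int_0^\alpha\big(\artanh t-\Im w(it)\big)\,dt,
\label{par}
\end{equation}
and for every such triple
\begin{equation}
r(\delta,v)=\int_0^\infty\big(\theta-w(\tau)\big)\,d\tau .
\label{rate}
\end{equation}
In all cases $r(\delta,v)>r_G(\delta)$, and (\ref{main}) is attained by estimators of the form $\hat H_q=\sum_i\hat h_q(\frac12,n_i)$. For every $r'<r(\delta,0)$ one can have $B_\delta(\hat H_q)={\cal O}(e^{-r'N})$ together with $\hat H_q-\hat H={\cal O}(1/N)$, uniformly over all samples.

(iii) Let $T_N$ be a sequence of estimators with $\sigma(T_N)\le e^{o(N)}$, and let $r_T(\delta)=\liminf_N\big(-\frac1N\ln B_\delta(T_N)\big)$. Then $\liminf_{\delta\to0}r_T(\delta)/\delta\le2$. If $r_T(\delta)\ge r_G(\delta)$ for all $\delta$, then $r_T(\delta)=r_G(\delta)$ for all $\delta$.
\bigskip

For $q(p)=(1-p/\xi)^{N-1}$, part (i) is the theorem of \cite{sch04}. This part is elementary. It reduces the problem to finding a polynomial with $q(0)=1$ which is small on $I$ and has small coefficients. The main statement is (ii). Note that the rate does not depend on $M$.

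Chebyshev polynomials normalized at $0$ were used in a similar way by Wu and Yang \cite{wy2} to estimate the number of states. Complex analysis was applied to related bias--variance problems by Polyanskiy and Wu \cite{pw}. Our polynomial problem leads to a free boundary, which we find by the hodograph method of seepage theory \cite{pk}, and (\ref{w}) is a formula of Keldysh--Sedov type \cite{musk}. Besides standard potential theory \cite{ransford}, we use the following case of Ohsawa's form \cite{ohsawa} of the Ohsawa--Takegoshi extension theorem. There is an absolute constant $C_0$ such that, for every continuous subharmonic $\Phi$ on $\mathbb C$ with $\Phi(0)=0$, some entire function $f$ satisfies
\begin{equation}
f(0)=1,\qquad \int_{\mathbb C}\frac{|f(z)|^2e^{-\Phi(z)}}{(1+|z|^2)^2}\,d^2z\le C_0 .
\label{OT}
\end{equation}

\noindent{\bf Proof:} Below, $C$ and $c$ are positive constants which do not depend on $N$ or $d$.
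\medskip

{\it 1. The identity.} Denote the bracket in (\ref{new}) by $\ell_{n-1}$. The expectation of (\ref{new}) is $p\,\ell(p)$, where $\ell(p)=\sum_k\ell_kP(k;p,N-1)$. Since $k(\ell_k-\ell_{k-1})=q_k-1$ and $q_0=1$,
\[
p\,\ell'(p)=\sum_{k=1}^{N-1}k(\ell_k-\ell_{k-1})P(k;p,N-1)=q(p)-1 .
\]
Also $\ell(1)=\ell_{N-1}=\int_\xi^1q(t)\,dt/t$. Integration gives (\ref{id}). In particular,
\begin{equation}
B_\delta(\hat H_q)\le\ln(1/\delta)\,\max_I|q|,\qquad
|\hat H_q|\le(2\ln N+3)\max_k|q_k| .
\label{Hq}
\end{equation}

{\it 2. Coefficients and growth.} Let $Q(z)=\ln(|z|+|1-z|)$. For coefficients of order $d$ we have
\begin{equation}
\sup_{\mathbb C}|q|e^{-dQ}\le\max_k|q_k|\le(d+1)\sup_{\mathbb C}|q|e^{-dQ}.
\label{coef}
\end{equation}
The first inequality is the triangle inequality. For the second, apply Cauchy's estimate on $|t|=p/(1-p)$ to
\[
(1+t)^d\,q\Big(\frac t{1+t}\Big)=\sum_k{d\choose k}q_kt^k .
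\]
This gives $|q_k|P(k;p,d)\le\sup|q|e^{-dQ}$ for $0<p<1$, and $\int_0^1P(k;p,d)\,dp=1/(d+1)$.

If $f$ and $g$ are expanded to the orders $d$ and $d'$, then by Vandermonde's identity the $k$-th coefficient of $fg$ of order $d+d'$ is a convex combination of the products $f_jg_{k-j}$. Taking $g=1$, we see that raising the order does not increase $\max_k|f_k|$.
\medskip

{\it 3. A conformal map.} In this step and the next, we start from an arbitrary balanced triple and define $\theta$, $v$ and $r$ by (\ref{par}) and (\ref{rate}). We study $w=x+iy$ on the quadrant $\Re\tau>0$, $\Im\tau>0$. There
\[
\frac{w(\tau)}{S(\tau)}=\frac12\int_{-\gamma}^{\gamma}\frac{\nu(|t|)}{\tau-it}\,dt .
\]
The density is smooth except for inverse square root singularities, and it is smooth at $0$ even if $\alpha=0$. Near the corresponding point $\tau_0$ of such a singularity, the Cauchy integral equals $({\rm const}+o(1))(\tau-\tau_0)^{-1/2}$, see \cite[\S29]{musk}. This is compensated by $S$. Since the triple is balanced, $w=\theta+{\cal O}(\tau^{-2})$ at infinity. Hence $w$ is continuous on the closed quadrant, including $\infty$. It is real for $\tau>0$, and $w(0)=0$.

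On the imaginary axis, Plemelj's formula gives $\Re(w/S)(it)=\frac\pi2\nu(t)$. On the four intervals below, $S(it)$ equals $R$, $iR$, $-R$ and $-iR$, respectively. Therefore $w(it)$ satisfies
\begin{equation}
\begin{aligned}
x&=0&&(0<t<\alpha),\qquad& y&=\artanh t&&(\alpha<t<\beta),\\
x&=\pi/2&&(\beta<t<\gamma),& y&=0&&(t>\gamma).
\end{aligned}
\label{bv}
\end{equation}

Consider the harmonic function
\[
Z(\tau)=\Im\big(\arctan\tau-w(\tau)\big)=\frac12\ln\Big|\frac{\tau+i}{\tau-i}\Big|-y .
\]
It vanishes on the positive real axis, at $\infty$ and on $i[\alpha,\beta]$. It is positive on $i[\gamma,\infty)$ and tends to $+\infty$ at $\tau=i$. On the rest of the boundary $\Re(\arctan\tau-w)$ is locally constant, so $Z$ extends harmonically by even reflection. By the minimum principle, $Z>0$ in the quadrant. Hopf's lemma and the Cauchy--Riemann equations, on $i(\alpha,\beta)$ and on the real axis, now give
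\begin{equation}
\frac{d}{dt}\Re w(it)>0\quad(\alpha<t<\beta),\qquad w(\tau)<\arctan\tau\quad(\tau>0).
\label{hopf}
\end{equation}
Thus $\Gamma=w(i[\alpha,\beta])$ is the graph of an increasing function $Y$ on $[0,\pi/2]$, with end values $y_\alpha=\artanh\alpha$ and $y_\beta=\artanh\beta$. Let
\[
\Omega=\{x+iy:\ 0<x<\pi/2,\ 0<y<Y(x)\}.
\]
By (\ref{bv}), the image of the boundary of the quadrant consists of $\Gamma$ and of paths which join the corners of $\Omega$ inside the lines $y=0$, $x=\pi/2$ and $x=0$. Around any point off $\Gamma$ and these lines, it has the same winding number as $\partial\Omega$. By the argument principle and the open mapping theorem, $w$ maps the quadrant conformally onto $\Omega$. By Carath\'eodory's theorem it is a homeomorphism of the closures. In particular $0<\theta<\pi/2$, and we put $\delta=\sin^2(\theta/2)$, in agreement with (\ref{theta}).
\medskip

{\it 4. The extremal function.} With the inverse map $\tau(w)$, define on $\overline\Omega$
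\[
U(w)=-\Re\int_0^w\tau\,dw,\qquad\text{so that}\qquad U_x=-\Re\tau,\quad U_y=\Im\tau .
\]
The gradient is continuous except at $\theta$, where it is ${\cal O}(|w-\theta|^{-1/2})$. Integration by parts gives $U(\theta)=-r$. Since $U_x=0$ on $(\theta,\pi/2]$, we have $U=-r$ on that segment. By (\ref{hopf}),
\begin{equation}
r=\int_0^\theta\tau\,dw>\int_0^\theta\tan w\,dw=-\ln\cos\theta=r_G(\delta).
\label{strict}
\end{equation}

Let $V=\ln\cosh y+v-U$. On $\Gamma$ we have $\tau=i\tanh y$, and so $\nabla V=0$. Moreover
\[
U(iy_\alpha)=\alpha y_\alpha-\int_0^\alpha\Im w(it)\,dt,\qquad
\ln\cosh y_\alpha=\alpha y_\alpha-\int_0^\alpha\artanh t\,dt .
\]
By (\ref{par}), $V(iy_\alpha)=0$, and hence $V=0$ on $\Gamma$. On the side $x=0$ we have $V_y=\tanh y-t\le0$, because $Z\ge0$. So $V\ge0$ on this side. Since $V_x=\Re\tau>0$, it follows that $V\ge0$ throughout $\Omega$.

Above $\Gamma$ we set $U=\ln\cosh y+v$. We then extend $U$ to the plane so that it is even in $x$ and in $y$ and has period $\pi$ in $x$, and we extend $Y$ in the same way. The normal derivatives of $U$ match along all the seams except the slits $[\theta,\pi-\theta]+\pi\mathbb Z$. Across these, $U_y$ jumps by $2\Im\tau>0$. Off the slits, $\Delta U=0$ for $|y|<Y(x)$ and $\Delta U=\cosh^{-2}y$ for $|y|>Y(x)$. Isolated points are removable because $U$ is continuous. Hence $U$ is subharmonic.

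Now substitute $z=\sin^2(w/2)$. Then $Q(z)=\ln\cosh y$, the slits are mapped onto $I$, and the set $|y|<Y(x)$ is mapped onto a bounded domain $D\supset I$. The function $u(z)=U(w)$ is well defined, continuous and subharmonic on $\mathbb C$. It satisfies $u(\bar z)=u(z)$ and
\begin{gather}
u(0)=0,\qquad u=-r\ \text{ on }I,\qquad u\le Q+v\ \text{ on }\mathbb C,\label{u1}\\
u\ \text{is harmonic in }D\setminus I,\qquad u=Q+v\ \text{ outside }D .\label{u2}
\end{gather}
The function $u-\ln(1+|z|)$ is bounded. The gradient of $u$ has at most inverse square root singularities at $0,\delta,1-\delta,1$, and it is ${\cal O}(1/|z|)$ at infinity. Therefore
\begin{equation}
|u(z')-u(z)|\le C/d\qquad\text{for }|z'-z|\le(1+|z|)/d^2,\quad d\ge2 .
\label{u3}
\end{equation}

For $v\ge v_\infty$ we use instead $u=G-r_\infty$, where
\[
G(z)=\ln\frac{\big|\zeta+\sqrt{\zeta^2-\cos^2\theta}\,\big|}{\cos\theta},\qquad\zeta=1-2z,
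\]
is the Green function of $\mathbb C\setminus I$ with pole at infinity. We have $G(0)=r_\infty>r_G(\delta)$. Both $|\zeta|$ and $|\zeta^2-\cos^2\theta|^{1/2}$ are at most $\frac12(|\zeta-1|+|\zeta+1|)=e^Q$. Hence $G-r_\infty\le Q+v_\infty$, and the difference of the two sides tends to $0$ as $z\to\infty$. This $u$ has all the properties above, with $r=r_\infty$, except (\ref{u2}).
\medskip

{\it 5. Existence of the triple.} The positive and negative parts of $\nu$ have the masses
\begin{equation}
\begin{aligned}
A_+&=\frac2\pi\int_0^{\pi/2}\frac{\artanh t}{t\sqrt{\gamma^2-t^2}}\,d\chi,\qquad& t^2&=\alpha^2\cos^2\chi+\beta^2\sin^2\chi,\\
A_-&=\int_0^{\pi/2}\frac{d\chi}{t\sqrt{t^2-\alpha^2}},& t^2&=\beta^2\cos^2\chi+\gamma^2\sin^2\chi .
\end{aligned}
\label{A}
\end{equation}
Fix $0\le\alpha<1$ and $\gamma>\alpha$. Then $A_+-A_-$ is strictly increasing in $\beta$, and it tends to $-\infty$ as $\beta\to\alpha$. If $\gamma\le1$, it tends to $+\infty$ as $\beta\to\gamma$. If $\gamma>1$, we put $\beta=1$, integrate $\arctan\tau/S(\tau)$ around the quadrant and take imaginary parts. This gives
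\[
A_+-A_-=\frac2\pi\int_\gamma^\infty\frac{\artanh(1/t)}{R(t)}\,dt>0 .
\]
So exactly one $\beta$ makes the triple balanced, and it depends continuously on $(\alpha,\gamma)$. The quantities $\theta$ and $v$ in (\ref{par}) are then continuous as well. For $v$ this follows by dominated convergence, since its integrand lies between $0$ and $\artanh t$.

For a balanced triple, $\theta=\int(\beta^2-t^2)\nu\,dt=\int(\gamma^2-t^2)\nu\,dt$. In the first integral we keep only $(\beta,\gamma)$ and use $t^2-\alpha^2\le t^2$. In the second we keep only $(\alpha,\beta)$. We obtain
\begin{equation}
\frac\pi2\Big(1-\frac\beta\gamma\Big)\le\theta\le\sqrt{\gamma^2-\alpha^2}\;\frac{\artanh\beta}{\beta}.
\label{thb}
\end{equation}

Next let $\alpha\to1$ along balanced triples with a fixed value of $\theta$. The function $G-u-r$ is bounded, vanishes on $I$ and is superharmonic off $I$. It is therefore the Green potential in $\mathbb C\setminus I$ of the measure $\Delta Q/2\pi$, restricted to the complement of $D$. This measure lies in the region $|y|\ge y_\alpha$, which recedes to infinity, and its mass is at most $1-\tanh y_\alpha=1-\alpha$. Hence $u+r\to G$ pointwise. At $z=0$ this gives $r\to r_\infty$. Then (\ref{u1}) shows that $\liminf v\ge G(z)-r_\infty-Q(z)$ for every $z$, and so $\liminf v\ge v_\infty$.

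Now let $\theta_0\in(0,\pi/2)$ and $0\le v_0<v_\infty(\theta_0)$ be prescribed. Choose $\alpha_1<1$ such that $v>v_0$ for every balanced triple with $\alpha=\alpha_1$ and $\theta=\theta_0$. Consider the rectangle $0\le\alpha\le\alpha_1$, $\varepsilon\le\gamma-\alpha\le1/\varepsilon$. For small $\varepsilon$, (\ref{thb}) gives $\theta<\theta_0$ on the side $\gamma-\alpha=\varepsilon$ and $\theta>\theta_0$ on the opposite side. The closed set $\{\theta=\theta_0\}$ separates these sides, and so it contains a connected set joining $\alpha=0$ to $\alpha=\alpha_1$. On this set $v$ takes the value $0$ and a value above $v_0$. Hence it takes the value $v_0$.
\medskip

{\it 6. Construction of the estimators.} Apply (\ref{OT}) with $\Phi=2(d-1)u$. The mean value inequality for $|f|^2$ on the discs in (\ref{u3}) yields
\begin{equation}
|f(z)|\le Cd^2(1+|z|)e^{(d-1)u(z)}\le Cd^2e^{du(z)} .
\label{f}
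\end{equation}
So $f$ is a polynomial of degree at most $d$. We may take it real, by passing to $\frac12(f(z)+\overline{f(\bar z)})$. By (\ref{coef}) and (\ref{u1}),
\[
f(0)=1,\qquad\max_I|f|\le Cd^2e^{-rd},\qquad\max_k|f_k|\le Cd^3e^{vd}.
\]
If $v>0$, take $q=f$ with $d=N-\lceil(4/v)\ln N\rceil$. For large $N$, (\ref{Hq}) gives $\sigma(\hat H_q)\le e^{vN}$ and $B_\delta(\hat H_q)\le N^Ce^{-rN}$, as required.

If $v=0$, the factor $d^3$ must be removed. Fix $0<r'<r''<r$ and put $F(t)=(1+t)^df(t/(1+t))$. By (\ref{f}) and the continuity of $u$, there are $\eta,\rho\in(0,1)$, independent of $d$, such that
\[
|F(t')|\le Cd^2e^{-r''d}(1+t)^d\qquad\text{if }\ \frac t{1+t}\in I,\quad|t'-\rho^2t|\le\eta .
\]
Let $m$ be an index at which $|f_k|\rho^k$ is largest. Since $f_0=1$, we have $|f_m|\ge1$ and $m={\cal O}(\ln d)$. Define $g$ by its coefficients of order $d-m$,
\[
g_k=\rho^{2k}f_{m+k}/f_m .
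\]
Then $g_0=1$ and $|g_k|\le\rho^k$. For $p=t/(1+t)$ we have
\[
g(p)=(1+t)^{m-d}\,\frac{(d-m)!}{d!\,f_m}\,F^{(m)}(\rho^2t).
\]
Cauchy's estimate and $1+t\le1/\delta$ give $\max_I|g|\le Cd^2(\delta\eta)^{-m}e^{-r''d}$. We fix $d$ so large that $m<d$ and that this bound is at most $e^{-r'(d-m)}$.

Write $N-1=j(d-m)+s$ with $0\le s<d-m$, and take $q(p)=g(p)^j(1-p)^s$. Then $\max_I|q|\le Ce^{-r'N}$, so that $B_\delta(\hat H_q)={\cal O}(e^{-r'N})$. By the product rule of step 2, $|q_k|\le\rho^k$. Consequently
\[
\Big|\sum_{k\ge n}\frac{q_k}k\Big|\le\frac1{n(1-\rho)},\qquad
\Big|\int_{1/2}^1\frac{q(t)}t\,dt\Big|\le\Big(\frac{1+\rho}2\Big)^{N-1}.
\]
Together with $0\le\psi(N)-\psi(n)-\ln(N/n)\le1/n$, this gives $|\hat H_q-\hat H|\le C/N$ for every sample. In particular $\sigma(\hat H_q)\to0$. Since $r'<r$ was arbitrary, the upper bound in (\ref{main}) is proved.
\medskip

{\it 7. The lower bound.} Let $T$ be any estimator with finite $\sigma(T)$, and consider the distributions $(p,1-p,0,\dots,0)$. Their entropy is $H_2(p)=h(p)+h(1-p)$. The expectation of $T$ is a polynomial $\mu(p)=\sum_n\mu_nP(n;p,N)$, where $\mu_n=\E[T\,|\,n_1=n]$ does not depend on $p$. By Jensen's inequality, $\mu_n^2P(n;p,N)\le(\sigma(T)+1)^2$. Integration over $p$ gives $|\mu_n|\le\sqrt{N+1}\,(\sigma(T)+1)$. We now put
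\[
q(p)=1+p(1-p)\mu''(p)=p(1-p)\,(\mu-H_2)''(p).
\]
This is a polynomial of degree at most $N$ with $q(0)=1$. The coefficients of $\mu''$ of order $N-2$ are at most $4N^2\max|\mu_n|$ in modulus, so
\begin{equation}
|q(z)|\le CN^3(\sigma(T)+1)\,e^{NQ(z)},\qquad z\in\mathbb C .
\label{l1}
\end{equation}
Fix an integer $K\ge1$. On $I$, the Taylor polynomial of $H_2$ around $\frac12$ of degree $KN$ approximates $H_2$ and its first two derivatives within $C(1-2\delta)^{KN}$. We apply Markov's inequality twice to the difference between $\mu$ and this polynomial, and obtain
\begin{equation}
\max_I|q|\le CN^4\big(B_\delta(T)+(1-2\delta)^{KN}\big).
\label{l2}
\end{equation}

Choose $K$ with $(1-2\delta)^K<e^{-r}$, and write the bracket in (\ref{l2}) as $e^{-rN-\lambda}$. It suffices to show that $\sigma(T)\le e^{vN}$ implies $\lambda\le C\ln N$ for $v>0$, and $\lambda\le o(N)$ for $v=0$. We may assume $\lambda\ge0$. For $v\ge v_\infty$ the claim follows from the Bernstein--Walsh inequality $1=|q(0)|\le e^{NG(0)}\max_I|q|$.

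For $v<v_\infty$, let $\omega$ be the continuous function which equals $1$ on $I$, vanishes outside $D$, and is harmonic in $D\setminus I$. It is positive in $D$. We have
\begin{equation}
\ln|q|\le Nu-\lambda\omega+C\ln N\qquad\text{on }\mathbb C .
\label{comp}
\end{equation}
Indeed, this holds outside $D$ by (\ref{u2}) and (\ref{l1}), on $I$ by (\ref{u1}) and (\ref{l2}), and in $D\setminus I$ by the maximum principle. If $\alpha>0$, which is the case whenever $v>0$, then $0\in D$. At $z=0$, (\ref{comp}) reads $\lambda\,\omega(0)\le C\ln N$, as claimed.

If $\alpha=0$, then $v=0$ and the origin lies on $\partial D$. The function $w(\tau)-\arctan\tau$ is real on $i(-\beta,\beta)$, so it extends analytically to a neighborhood of $0$. It is also real on the real axis, so its derivative at $0$ vanishes. Thus $w=\tau+{\cal O}(\tau^2)$. As a function of $\tau$ near $0$, $\omega$ is positive and harmonic for $\Re\tau>0$ and vanishes for $\Re\tau=0$. Hence $\omega\ge c\Re\tau$ there, and the mean of $\omega$ over a small circle $|w|=s$ is at least $cs$. On the same circle $u\le\ln\cosh y\le s^2$. Since $\ln|q|$ is subharmonic in $w$ and vanishes at $w=0$, averaging (\ref{comp}) gives
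\[
0\le Ns^2-c\lambda s+C\ln N .
\]
The choice $s^2=(\ln N)/N$ yields $\lambda\le C\sqrt{N\ln N}$. Together with (\ref{strict}), this completes the proof of (ii).
\medskip

{\it 8. All $\delta$ at once.} Let $q_N$ be the polynomial which step 7 associates with $T_N$, and let $\phi_N=\frac1N\ln|q_N|$. By (\ref{l1}), $\phi_N\le Q+o(1)$ uniformly. Since $K$ in (\ref{l2}) is arbitrary,
\[
\limsup_N\phi_N(p)\le-r_T(p_*),\qquad p_*=\min(p,1-p),
\]
for $0<p<1$, $p\ne\frac12$. For $0<s<\frac12$, we average the Poisson kernels of the two half-planes over the circle $|z|=s$. The result is the probability density
\[
k_s(p)=\frac1{\pi^2p}\ln\Big|\frac{p+s}{p-s}\Big|,\qquad p\in\mathbb R .
\]
The logarithm of the modulus of a polynomial is at most the Poisson integral of its values on $\mathbb R$, with equality if all zeros are real. Hence $\int\phi_Nk_s\,dp\ge\phi_N(0)=0$, whereas $\int\ln|1-2p|\,k_s\,dp=0$. For real $p\notin(0,1)$ we have $Q(p)=\ln|1-2p|$. We subtract the two integrals and apply Fatou's lemma, with the integrable majorant $(Q+1-\ln|1-2p|)k_s$. This gives
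\begin{equation}
\int_0^1\big(r_T(p_*)-r_G(p_*)\big)\,k_s(p)\,dp\le0 .
\label{sum}
\end{equation}
If $r_T\ge r_G$, then $r_T=r_G$ almost everywhere. Equality holds everywhere, because $r_T$ is monotone and $r_G$ is continuous.

Finally, suppose that $\liminf_{\delta\to0}r_T(\delta)/\delta>2$. Then $r_T(p)-r_G(p)\ge cp$ on some interval $(0,p_0)$. Since $k_s(p)\ge2s/(\pi p)^2$ for $p>s$, this interval contributes at least $cs\ln(p_0/s)$ to (\ref{sum}). The rest contributes at least $-Cs$, because $r_T\ge0$ and $r_G$ is integrable. For small $s$ this is a contradiction.
\hfill$\Box$
\bigskip

Three cases show the size of the improvement, and a fourth shows its limits.
\medskip

$\underline{v\ge v_\infty}$: Here the constraint on the statistical error has no effect on the rate, and $r_\infty$ is the classical rate of polynomial approximation on $I$ for a function with a singularity at $0$. For small $\delta$ we have $r_\infty\sim2\sqrt\delta$, while $v_\infty\to\ln2$.
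\medskip

$\underline{v=0}$: We can take $\alpha=0$. Then $A_-=\pi/(2\beta\gamma)$, and the triple is balanced if and only if
\begin{equation}
\int_0^\beta\frac{\artanh t\;dt}{t\sqrt{(1-t^2/\beta^2)(1-t^2/\gamma^2)}}=\frac{\pi^2}4 .
\end{equation}
The estimators of step 6 differ from $\hat H$ by ${\cal O}(1/N)$, so they have the same asymptotic variance. Their bias can therefore be made exponentially smaller than that of every member of (\ref{old}), at no cost in statistical error to first order. For a given $N$, a suitable $q$ is found by minimizing $\max_I|q|$ subject to $q_0=1$ and $|q_k|\le\rho^k$, which is a semi-infinite linear program.
\medskip

$\underline{\delta\to0}$: For small probabilities the whole trade-off curve becomes elementary. For $0\le\varphi<\pi/2$ let
\[
\kappa(\varphi)=\pi\,\frac{\varphi-\sin\varphi\cos\varphi}{\cos^2\varphi},
\]
which increases from $0$ to $\infty$. Then
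\begin{equation}
\lim_{\delta\to0}\frac{r\big(\delta,\kappa(\varphi)\delta\big)}{\delta}=\frac{\pi^2}{2\cos^2\varphi}-\kappa(\varphi).
\label{small}
\end{equation}
To prove this, take the balanced triple with $\alpha=\gamma\sin\varphi$ and let $\gamma\to0$. By (\ref{A}),
\[
\frac{\pi}{2\gamma^2}\le A_-=A_+\le\frac C\gamma\ln\frac{2\gamma}{\gamma-\beta},
\]
so $1-\beta/\gamma={\cal O}(e^{-c/\gamma})$. Because the triple is balanced, we may write
\[
w(\tau)=\frac{\tau S(\tau)}{\tau^2+\beta^2}\int\frac{(\beta^2-t^2)\nu(t)}{\tau^2+t^2}\,dt .
\]
The density $(\beta^2-t^2)\nu(t)$ is nonnegative and has total mass $\theta$. Its mass on $(\beta,\gamma)$ is at most $(\gamma^2-\beta^2)A_-=o(\gamma)$. On $(\alpha,\beta)$, for fixed $t/\gamma$, it is asymptotic to $\frac2\pi t/\sqrt{t^2-\alpha^2}$ and bounded by twice this expression. Dominated convergence gives
\[
\theta\sim\frac2\pi\gamma\cos\varphi,\qquad
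\Im w(it)\sim\frac{2t}\pi\arctan\frac{\gamma\cos\varphi}{\sqrt{\alpha^2-t^2}}\quad(0<t<\alpha).
\]
Hence $\delta\sim\gamma^2\cos^2\varphi/\pi^2$, and (\ref{par}) gives $v/\gamma^2\to(\varphi-\sin\varphi\cos\varphi)/\pi$. On the side $x=\pi/2$ of $\Omega$ we have $\beta\le U_y\le\gamma$, so that
\[
\beta y_\beta\le r+v+\ln\cosh y_\beta\le\gamma y_\beta .
\]
Thus $r+v\sim\gamma^2/2$. By continuity, $\delta$ takes all small values as $\gamma\to0$. Since $r(\delta,v)$ is monotone in $v$, comparison with neighboring values of $\varphi$ gives (\ref{small}).

The corresponding constant is $1$ for Zhang's estimator and $2$ for Grassberger's, and no other value of $\xi$ in (\ref{old}) exceeds $2$. The optimal constant (\ref{small}) starts at $\pi^2/2\approx4.93$ for $\kappa=0$. It is about $8.08$ at $\kappa\approx1.79$, which is $\varphi=\pi/4$, and it grows like $\sqrt{8\kappa}$ for large $\kappa$.
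\medskip

$\underline{\xi=\frac12}$: Our optimal estimators depend on $\delta$, and part (iii) shows that this cannot be avoided. By (\ref{sum}), an estimator of bounded error which gains on $r_G$ for some values of $\delta$ must lose for others. Nor can it improve the slope $2$ for all small $\delta$. This gives a precise sense, valid among all estimators, to the special role which \cite{sch04} assigns to $\xi=\frac12$.
\bigskip

In conclusion, for a fixed number of states and a large sample, a lower bound $\delta$ on the positive probabilities and a tolerated statistical error $e^{vN}$ determine the best possible rate of the bias. This rate is $r(\delta,v)$, and sums over single states of the form (\ref{new}) attain it. The theorem does not cover alphabets which grow with $N$, and for $v=0$ it leaves the order of the remainder in (\ref{main}) open.

\end{document}
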